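# SUMS OF LAG REGRESSIONS UNDER NEAR EPOCH DEPENDENCE: EXACT MINIMAX UNIFORM RATES

Claude

*Autonomous unpublished manuscript*

Weighted sums of the regressions of a time series on each of its lags arise in volatility modeling, forecasting, and impulse response analysis. Li, Lu, and Linton (2012, *Econometric Theory* 28, 935–958) approached such sums, for summable weights, by bounding the local linear estimation error uniformly over the lags. We determine how far this can be improved. We consider bounded scalar near epoch dependent processes whose stability and mixing coefficients are $O(m^{-b})$, $b\ge 8$, under standard bounds on the densities and on the second derivatives of the regressions. For every nonnegative nonincreasing weight sequence, we find the minimax uniform rate for the sum of the centered regressions, up to constants. The rate combines an $\ell^1$ norm of the weights over a short horizon with an $\ell^{5/3}$ norm over a longer one. For fixed bounded weights, Stone's rate is attainable if and only if the weights are absolutely summable.

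## 1. INTRODUCTION

The lag regressions $g_j(x)=\mathbb E(X_t\mid X_{t-j}=x)$, $j\ge1$, are nonlinear counterparts of the autocorrelations of a stationary series. They are often needed in combination. With $\mu=\mathbb EX_t$, this paper studies the estimation of

$$G_w(x)=\sum_{j=1}^\infty w_j\{g_j(x)-\mu\}\tag{1.1}$$

from $X_1,\dots,X_T$. Sums of this type enter the semiparametric volatility estimator of Linton and Mammen (2005). The weights $w_j=1(j\le H)$ give the expected cumulative deviation from the mean over $H$ periods, and $w_j=e^{-j/H}$ gives a present value.

Uniform rates for one regression function are available under mixing (Hansen, 2008) and under near epoch dependence (Andrews, 1995; Li, Lu, and Linton, 2012; Yuan and Spindler, 2022). The closest work to ours is Section 4 of Li, Lu, and Linton (2012), hereafter LLL. Their Proposition 4.1 gives conditions under which local linear fits attain the rate $(\log T/T)^{2/5}$ of Stone (1982) simultaneously for a growing number of lags. Multiplying by the sum of the weights then bounds the error in a weighted sum of those lags. Li, Linton, and Lu (2015) developed the associated forecasting method.

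Related questions arise for local projections. Montiel Olea and Plagborg-Møller (2021) allow long horizons in linear models, and Gouriéroux and Lee (2023) treat nonparametric projections at fixed horizons. For Markov chains, Duan, Wang, and Wainwright (2024) give minimax bounds for discounted sums in a reproducing kernel Hilbert space. We know of no earlier minimax theory for (1.1) under the following kind of dependence.

**DEFINITION 1.** *Let $\{\varepsilon_t\}$ be stationary with strong mixing coefficients $\alpha(m)\to0$, and let $X_t=\Psi(\varepsilon_t,\varepsilon_{t-1},\dots)$. Put $X_t^{(m)}=\mathbb E(X_t\mid\varepsilon_t,\dots,\varepsilon_{t-m+1})$. The process $\{X_t\}$ is* near epoch dependent *(NED) if its stability coefficients $v_2(m)=\mathbb E|X_t-X_t^{(m)}|^2$ tend to zero.*

Bounding the errors lag by lag ignores any cancellation among them. We show that, in the worst case, there is no cancellation up to a certain horizon, and that beyond it cancellation gains a power of $T$. As a result, the minimax error of the cumulative sum over $H$ lags passes through four phases. It grows like $H$, stays flat over a polynomial range of horizons, grows like $H^{3/5}$, and then stays flat for good. These statements hold for the class of bounded NED processes defined in Section 2.

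The lower bound rests on two families of stationary processes whose lag regressions can be computed exactly. The upper bound uses local linear fits with bandwidths that vary with the lag and the location. From LLL we take the device of approximating an NED process by a mixing one. Our local bandwidth rule is a form of the method of Lepski (1990), run with known bias and unknown variance; a similar reversal appears in Liu and Gao (2019).

Section 2 states the minimax rate. Section 3 gives the deviation inequality behind the upper bound. Section 4 determines what lag-by-lag estimation can achieve. Lemmas and proofs are in the two Appendixes.

## 2. MINIMAX UNIFORM RATES FOR WEIGHTED SUMS

Fix $b\ge8$ and $A\ge2$. Let $\mathcal P$ be the class of NED processes with values in $[0,1]$ that satisfy the following conditions.

**A1.** $X_0$ has a density $f$ with $A^{-1}\le f\le A$ on $[0,1]$. For every $j\ge1$, $(X_0,X_j)$ has a density bounded by $A$.

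**A2.** Every $g_j$ is twice continuously differentiable on $[0,1]$, with $|g_j''|\le A$.

**A3.** $v_2(m)\le Am^{-b}$ and $\alpha(m)\le Am^{-b}$ for all $m\ge1$.

**Remark 2.1.** A1 and A2 are compact-support versions of condition A2 of LLL. At Stone's bandwidth $h$, their condition A4(a) requires $v_1(m_T)=O(h^4)$ for some $m_T=o(1/h)$, where $v_1$ is the $L_1$ stability coefficient. Deducing this from $v_1\le v_2^{1/2}$ takes $b>8$, so our range of $b$ is comparable to theirs. Unlike LLL, we assume boundedness and use one exponent for both coefficients.

Let $\mathcal W$ be the set of sequences $w_1\ge w_2\ge\dots\ge0$ with $w_1>0$. They need not be summable: by Lemma A.3, (1.1) converges uniformly for all bounded weights. Write $\|\cdot\|_\infty$ for the supremum norm and put

$$N=\frac T{\log T},\qquad J_1=T^{1/(5(b+1))},\qquad J_2=N^{1/b},\qquad \lambda_L=\log\frac{eJ_1}{L},$$

$$W(L)=\sum_{j\le L}w_j,\qquad \|w\|_*=\Big(\sum_{j\le J_2}w_j^{5/3}\Big)^{3/5}.$$

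The rate is

$$r_T(w)=T^{-2/5}\max_{1\le L\le J_1}\lambda_L^{2/5}W(L)+N^{-2/5}\|w\|_*.\tag{2.1}$$

We first state the lower bound.

**THEOREM 2.1.** *There are $c>0$ and $T_0$, depending only on $b$, such that for all $T\ge T_0$, all $w\in\mathcal W$, and every estimator $\widetilde G$,*

$$\sup_{\mathsf P\in\mathcal P}\mathsf P\big(\|\widetilde G-G_w\|_\infty\ge c\,r_T(w)\big)\ge\tfrac12 .$$

*This remains true if $\mathcal P$ is restricted to processes with independent $\varepsilon_t$ and uniformly distributed $X_t$.*

We next construct an estimator that attains the bound. Let $\mathcal H$ be the set of numbers $2^{-i}$ in $[T^{-9/40},T^{-1/5}\log T]$, and let $\bar h=\max\mathcal H$. For each $h\in\mathcal H$, partition $[0,1]$ into intervals of width $h$, called *cells*. For a cell $I$ with center $x_I$, put

$$K_I(x)=(1-|x-x_I|/h)_+,\qquad \mathbf p_I(x)=(1,(x-x_I)/h)^\top .$$

On $I$, let $\hat g_{j,h}$ be the least squares line of $X_{t+j}$ on $X_t$, $1\le t\le n:=\lfloor T/2\rfloor$, with weights $K_I(X_t)$. Set it to zero if the line is not unique.

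Let $\mathcal L=\{1,2,4,\dots\}\cap[1,J_2]$, $B_L=\{L,\dots,2L-1\}$, and $F_{L,h}=\sum_{j\in B_L}w_j\hat g_{j,h}$. For $L\in\mathcal L$ with $L\le J_1^{3/2}$, define

$$\hat F_L=F_{L,\bar h}+\sum_{h\in\mathcal H,\,h<\bar h}\big[F_{L,h}-F_{L,2h}\big]_{10C_0Lw_Lh^2}.\tag{2.2}$$

Here $[\,\cdot\,]_\tau$ denotes pointwise truncation to $[-\tau,\tau]$, and $C_0=C_0(A)$ is the constant of Lemma A.5. For $L\in\mathcal L$ with $L>J_1^{3/2}$, define $\hat F_L=F_{L,h_L}$, where $h_L$ is the smallest element of $\mathcal H$ with

$$h_L\ge\max\big\{T^{-9/40},\ T^{-1/5}(J_1/L)^{4/7},\ N^{-1/5}(w_L/\|w\|_*)^{1/3}\big\}.\tag{2.3}$$

Finally, with $\bar X$ the sample mean, let $\hat G_w=\sum_{L\in\mathcal L}\big(\hat F_L-\bar X\sum_{j\in B_L}w_j\big)$. This estimator uses $A$ and $b$.

**THEOREM 2.2.** *For the class $\mathcal P$ defined by A1–A3,*

$$\lim_{z\to\infty}\limsup_{T\to\infty}\ \sup_{w\in\mathcal W}\ \sup_{\mathsf P\in\mathcal P}\mathsf P\big(\|\hat G_w-G_w\|_\infty>z\,r_T(w)\big)=0 .$$

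Both theorems are uniform in $w$, so the weights may depend on $T$.

**Remark 2.2.** Let $w_j=1(j\le H)$ or $w_j=e^{-j/H}$, with $H=T^\tau$ for a fixed $\tau>0$. Put $\tau_1=1/(5(b+1))$. Evaluating (2.1) gives four phases.

| Horizon | Minimax rate |
|---|---|
| $0<\tau<\tau_1$ | $H\,N^{-2/5}$ |
| $\tau_1\le\tau<5\tau_1/3$ | $J_1\,T^{-2/5}$ |
| $5\tau_1/3\le\tau<1/b$ | $H^{3/5}N^{-2/5}$ |
| $\tau\ge1/b$ | $J_2^{3/5}N^{-2/5}$ |

In the second phase the uniform rate has no logarithmic factor.

**Remark 2.3.** For $w_j=j^{-\gamma}$, put $\gamma_*=(2b+3)/(4b+5)$. Then

$$r_T(w)\asymp\begin{cases}N^{-2/5},&\gamma>1,\\ N^{-2/5}\log T,&\gamma=1,\\ T^{-2/5+(1-\gamma)/(5(b+1))},&\gamma_*<\gamma<1,\\ N^{-2/5+(3-5\gamma)/(5b)},&0\le\gamma\le\gamma_* .\end{cases}$$

The rates of LLL do not involve the strength of the dependence. For $\gamma<1$, the optimal rate over $\mathcal P$ does.

**Remark 2.4.** The two terms of (2.1) have different sources. For the first, a visit of $X_t$ to a small interval sets off one random shock that is shared by the next $L$ observations. The $L$ lags then all make the same estimation error, and A3 permits this up to $L\approx J_1$. For the second, every $g_j$ has a bump at the same point, of width $h_j$ and height $h_j^2$. Maximizing $\sum w_jh_j^2$ subject to $\sum h_j^5\le1/N$ produces the exponent $5/3$, and A3 permits this up to lag $J_2$.

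## 3. GENERAL RESULTS

The upper bound requires control of kernel averages that combine many lags and bandwidths. Let $e_{t,j}=X_{t+j}-g_j(X_t)$ and consider

$$S=\frac1n\sum_{t=1}^n\xi_t,\qquad \xi_t=\sum_{L\in\mathcal L}\phi_L(X_t)\sum_{j\in B_L}c_je_{t,j},\qquad V=\sum_jc_j^2+\mathbb E\xi_0^2 .\tag{3.1}$$

The coefficients $c_j$ and functions $\phi_L$ are nonrandom, and we impose one more condition.

**A4.** For some $h_L\in\mathcal H$, the function $\phi_L$ vanishes outside an interval of length $2h_L$, is bounded by $h_L^{-1/2}$, and has Lipschitz constant at most $h_L^{-3/2}$.

From now on $T$ is large, and $c,C$ are positive constants that depend only on $A$ and $b$.

**THEOREM 3.1.** *Suppose that A1–A4 hold. Take at most $T^{1/2}$ pairs $(S_i,V_i)$ of the form (3.1), and numbers $u_i>0$. Then there is an event $\Omega$ with $\mathsf P(\Omega^c)\le CT^{-1/20}$ such that, for every $i$,*

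$$\mathsf P\big(\Omega\cap\{|S_i|>(u_iV_i/T)^{1/2}\}\big)\le Ce^{-cu_i}.$$

**Remark 3.1.** Taking $u_i=C\log T$ shows that, with probability tending to one, $|S_i|\le C(V_i/N)^{1/2}$ for all $i$. Unequal $u_i$ are needed to remove the logarithm in the second phase of Remark 2.2.

## 4. ESTIMATION OF THE LAG REGRESSIONS ONE AT A TIME

Let $h$ be the smallest element of $\mathcal H$ with $h\ge N^{-1/5}$. Put $\tilde g_j=\hat g_{j,h}$ for $j\le J_2$ and $\tilde g_j=\bar X$ for $j>J_2$. The next theorem shows that, on $\mathcal P$, the restriction of LLL on the number of lags can be removed, while their summability requirement cannot.

**THEOREM 4.1.**

*(a) Uniformly over $\mathcal P$, $\ \sup_{j\ge1}\|\tilde g_j-g_j\|_\infty=O_P(N^{-2/5})$.*

*(b) Let $w$ be a fixed bounded real sequence. Some estimator satisfies $\|\widetilde G-G_w\|_\infty=O_P(N^{-2/5})$ uniformly over $\mathcal P$ if and only if $\sum_j|w_j|<\infty$. The equivalence persists on the subclass with independent $\varepsilon_t$ and $v_2(m)\le\bar v(m)$, for any prescribed positive nonincreasing $\bar v$.*

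LLL also consider the model averaging predictor, in which each regression has its own argument. Its centered form is

$$G^+_w(x_1,x_2,\dots)=\sum_jw_j\{g_j(x_j)-\mu\}.$$

Its rate is governed by a third horizon, $J_3=N^{1/(b+1)}$.

**THEOREM 4.2.** *Uniformly over $w\in\mathcal W$ and $\mathcal P$, the estimator $\sum_{j\le J_3}w_j\{\tilde g_j(x_j)-\bar X\}$ of $G_w^+$ has uniform error $O_P(N^{-2/5}W(J_3))$. Conversely, for large $T$, every $w\in\mathcal W$, and every estimator $\widetilde G$,*

$$\sup_{\mathsf P\in\mathcal P}\mathsf P\big(\|\widetilde G-G_w^+\|_\infty\ge cN^{-2/5}W(J_3)\big)\ge\tfrac13 .$$

**Remark 4.1.** Any bound obtained by adding the uniform errors of the individual centered regressions also bounds the error in $G_w^+$. No such argument can therefore improve on $N^{-2/5}W(J_3)$. For $b=8$ and $w_j\equiv1$ this is $N^{-13/45}$, whereas $\hat G_w$ attains $N^{-13/40}$.

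## APPENDIX A: Auxiliary Lemmas

Write $a=b/2\ge4$, $Y_t=X_t-\mu$, $\bar g_j=g_j-\mu$, and $\mathcal F_t=\sigma(\varepsilon_s:s\le t)$. Lemmas A.2–A.5 assume A1–A3. We begin with three known inequalities.

**LEMMA A.1.**

*(a) (Liebscher, 1996, Theorem 2.1.) Let $\{Z_t\}$ be stationary and centered, with $|Z_t|\le B$ and strong mixing coefficients $\alpha_Z$. For an integer $1\le q\le n$, put $\sigma_q^2=\max_{k\le q}\mathbb E(\sum_{t=1}^kZ_t)^2$. For $\epsilon>4qB$,*

$$\mathsf P\Big(\Big|\sum_{t=1}^nZ_t\Big|>\epsilon\Big)\le4\exp\Big(-\frac{\epsilon^2}{64n\sigma_q^2/q+8\epsilon qB/3}\Big)+\frac{4n}q\alpha_Z(q).$$

*(b) (Dedecker and Doukhan, 2003, Proposition 4.) For bounded centered $Z_1,\dots,Z_n$ and $p\ge2$,*

$$\Big\|\sum_iZ_i\Big\|_p^2\le2p\sum_i\max_{i\le l\le n}\Big\|Z_i\sum_{k=i}^l\mathbb E(Z_k\mid Z_1,\dots,Z_i)\Big\|_{p/2}.$$

*(c) (Fano's inequality.) Let $M\ge16$. If $\mathrm{KL}(\mathsf P_i\|\mathsf Q)\le\frac14\log M$ for $i=1,\dots,M$ and some $\mathsf Q$, then every rule for identifying $i$ has average error probability at least $1/2$.*

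**LEMMA A.2.** *Let $Q=q(X_0,\dots,X_d)$, where $|q|\le\Lambda$ and $|q(\mathbf x)-q(\mathbf x')|\le\sum_i\ell_i|x_i-x_i'|$ with $\sum_i\ell_i\le\Lambda$. Then, for $k\ge1$,*

$$\|\mathbb E(Q\mid\mathcal F_{-k})-\mathbb EQ\|_2\le C\Lambda k^{-a}.\tag{A.1}$$

*In particular $|\mathbb EY_0Y_k|\le Ck^{-a}$. Moreover,*

$$\|\mathbb E(Y_jY_l\mid\mathcal F_0)-\mathbb EY_jY_l\|_2\le Cl^{-a}\qquad(1\le j\le l),\tag{A.2}$$

$$\Big\|\sum_jc_jY_j\Big\|_{15}^2\le C\sum_jc_j^2.\tag{A.3}$$

**Proof.** Let $m=\lceil k/2\rceil$ and $Q'=q(X_0^{(m)},\dots,X_d^{(m)})$. Then $\|Q-Q'\|_2\le C\Lambda k^{-a}$. By the covariance inequality for bounded variables,

$$\|\mathbb E(Q'\mid\mathcal F_{-k})-\mathbb EQ'\|_2^2=\mathrm{Cov}\big(Q',\mathbb E(Q'\mid\mathcal F_{-k})\big)\le4\Lambda^2\alpha(k-m+1).$$

This proves (A.1). If $j\ge l/2$, (A.2) is a case of (A.1). Otherwise, condition first on $\mathcal F_j$ and apply (A.1) to $Y_l$. Finally, $|Y_k|\le1$ and (A.1) give $\|\mathbb E(Y_k\mid\mathcal F_0)\|_{15/2}\le Ck^{-16/15}$. This is summable, so Lemma A.1(b) gives (A.3). ■

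**LEMMA A.3.** *We have $|g_j'|\le C$ and $\sum_{j\in B_L}\|\bar g_j\|_\infty^{5/2}\le CL^{-b}$ for every integer $L\ge1$. Consequently, for $j,J\ge1$,*

$$\|\bar g_j\|_\infty\le Cj^{-2b/5},\qquad\sum_{j>J}\|\bar g_j\|_\infty\le CJ^{(3-2b)/5}.\tag{A.4}$$

**Proof.** Put $\theta_j=\|\bar g_j\|_\infty\le1$. Taylor's formula with step $\theta_j^{1/2}/2$ gives $|g_j'|\le C\theta_j^{1/2}$. Hence there are a sign $s_j$ and an interval $I_j\subset[0,1]$ of length $c\theta_j^{1/2}$ on which $s_j\bar g_j\ge\theta_j/2$.

Let $\Theta=\sum_{j\in B_L}\theta_j^{5/2}$ and $F=\sum_{j\in B_L}s_j\theta_j1(X_{-j}\in I_j)$. By A1 and Hölder's inequality,

$$\mathbb EFY_0\ge c\Theta,\qquad \mathbb EF^2\le C\Theta+C\Big(\sum_{j\in B_L}\theta_j^{3/2}\Big)^2\le C\Theta+C\Theta^{6/5}L^{4/5}.$$

Since $F$ is $\mathcal F_{-L}$-measurable, (A.1) gives $\Theta\le CL^{-a}(\Theta^{1/2}+\Theta^{3/5}L^{2/5})$. Thus $\Theta\le C\max(L^{-2a},L^{1-5a/2})=CL^{-b}$. Hölder's inequality on successive blocks gives (A.4). ■

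The next lemma limits the set of states from which a shock shared by $L$ lags can be set off.

**LEMMA A.4.** *Let $Z=\sum_{j\in B_L}c_jY_j$ with $|c_j|\le1/L$. For every Borel set $\Gamma\subset[0,1]$ of Lebesgue measure $|\Gamma|$,*

$$\mathbb E[1(X_0\in\Gamma)Z^2]\le C|\Gamma|/L+C(|\Gamma|L^{-b-1})^{1/2}.$$

**Proof.** By (A.3), $\mathsf P(X_0\in\Gamma)\,\mathbb EZ^2\le C|\Gamma|/L$. Put $c_j=0$ for $j\notin B_L$, and let $F_d=\sum_jc_jc_{j+d}1(X_{-j}\in\Gamma)$. By stationarity,

$$|\mathrm{Cov}(1(X_0\in\Gamma),Z^2)|\le2\sum_{d=0}^{L-1}|\mathrm{Cov}(F_d,Y_0Y_d)|.$$

Each $F_d$ is $\mathcal F_{-L}$-measurable, and A1 gives $\|F_d\|_2\le CL^{-2}\{(L|\Gamma|)^{1/2}+L|\Gamma|\}$. By (A.1), the right side is at most $C|\Gamma|^{1/2}L^{-a-1/2}+C|\Gamma|L^{-a}$. ■

For a cell $I$ of width $h$ and coefficients $\mathbf c=(c_j)_{j<2J_2}$, define

$$\Sigma_I=\frac1{nh}\sum_{t=1}^n(K_I\mathbf p_I\mathbf p_I^\top)(X_t),\qquad \mathbf S_I(\mathbf c)=\frac1{nh}\sum_{t=1}^n(K_I\mathbf p_I)(X_t)\sum_jc_je_{t,j}.$$

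We write $|\mathbf S_I|$ for the larger absolute value of the two coordinates.

**LEMMA A.5.** *We have $\|(\mathbb E\Sigma_I)^{-1}\|\le C$. With probability tending to one uniformly over $\mathcal P$, the following hold for all cells $I$, all $x\in I$, and all $\mathbf c$:*

$$\|\Sigma_I^{-1}-(\mathbb E\Sigma_I)^{-1}\|\le CT^{-1/20},\tag{A.5}$$

$$\Big|\sum_jc_j(\hat g_{j,h}-g_j)(x)-\mathbf p_I(x)^\top\Sigma_I^{-1}\mathbf S_I(\mathbf c)\Big|\le Ch^2\sum_j|c_j|,\tag{A.6}$$

$$\Big|\sum_jc_j(\hat g_{j,h}-g_j)(x)\Big|\le C_0\Big(h^2\sum_j|c_j|+|\mathbf S_I(\mathbf c)|\Big).\tag{A.7}$$

**Proof.** By A1, the eigenvalues of $\mathbb E\Sigma_I$ lie between two positive constants that depend only on $A$. An entry $\varphi$ of $K_I\mathbf p_I\mathbf p_I^\top$ has $\|\varphi(X_0)\|_2\le Ch^{1/2}$ and Lipschitz constant at most $C/h$. By (A.1), $|\mathrm{Cov}(\varphi(X_0),\varphi(X_k))|\le Ch^{-1/2}k^{-a}$.

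So each entry of $\Sigma_I$ has variance at most $C/(Th^{5/2})$. Summed over all cells, these variances are at most $CT^{-17/80}$. Chebyshev's inequality gives $\max_I\|\Sigma_I-\mathbb E\Sigma_I\|\le T^{-1/20}$ with probability tending to one, and (A.5) follows.

The fit reproduces affine functions, and $g_j$ is within $Ah^2/2$ of its tangent at $x_I$ on the support of $K_I$. This gives (A.6) and then (A.7). ■

We now construct the processes used in the lower bounds. Fix a smooth $\psi$ supported in $(1/2,1)$ with

$$\int\psi=0,\qquad|\psi|,|\psi''|\le\tfrac14,\qquad\kappa:=\int x\psi(x)\,dx>0 .$$

For $|d|\le1$, let $\Phi_d$ be the distribution function of the density $1+d\psi$ on $[0,1]$. Let $\varepsilon_t=(U_t,U_t')$ be independent and uniform on $[0,1]^2$, and put $R_t=(\min(U_t,1/2),U_t')$.

A *driver of order $L$* is a sequence $D_t=D(R_{t-1},\dots,R_{t-L})$ with $|D_t|\le1$ and $\mathbb ED_t=0$. It generates the stationary process

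$$X_t=\Phi_{D_t}^{-1}(U_t).$$

Let $D_j(x)$ be $D_j$ with $x$ substituted for $U_0$, and let $q_j(x)=\mathbb ED_j(x)$.

**LEMMA A.6.**

*(a) $X_t$ is uniform on $[0,1]$, and $\bar g_j=\kappa q_j$ on $[0,1/2]$. Also $v_2(m)\le\mathbb ED_0^2$ for all $m$, and $v_2(m)=0$ for $m>L$. If $\mathbb ED_0^2\le L^{-b}$ and every $q_j$ is smooth with $|q_j''|\le1$, then the process belongs to $\mathcal P$.*

*(b) The laws of $(X_1,\dots,X_T)$ under two drivers $D,\widetilde D$ have Kullback–Leibler divergence at most $T\,\mathbb E(D_0-\widetilde D_0)^2$.*

**Proof.** (a) Given $\mathcal F_{t-1}$, the variable $X_t$ has density $1+D_t\psi$ and mean $1/2+\kappa D_t$. Hence $f=1$, and the pair densities are at most $5/4$.

Since $\Phi_d(x)=x$ on $[0,1/2]$, we have $\min(X_0,1/2)=\min(U_0,1/2)$, and so $D_j=D_j(X_0)$. Integrating out $U_0$ first gives

$$\bar g_j(x)=\kappa\,\mathbb E[\{1+D_0\psi(x)\}D_j(x)]=\kappa q_j(x)+\kappa\psi(x)\,\mathbb E[D_0D_j(1/2)].$$

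This gives the stated formula, and also A2, because $\kappa\le1/8$.

Next, $|\partial\Phi_d^{-1}(u)/\partial d|\le(1/8)/(3/4)<1$, so $|X_t-U_t|\le|D_t|$. Also, $X_t$ is a function of $\varepsilon_t,\dots,\varepsilon_{t-L}$. The claims about $v_2$ follow, and with them A3.

(b) The law of the sequence $\{R_t\}$ does not depend on the driver. Given this sequence, the $X_t$ are independent. If $U_t<1/2$, then $X_t=U_t$ is known. Otherwise $X_t$ has density $2(1+D_t\psi)$ on $[1/2,1]$. The $\chi^2$ divergence between two such densities is at most $(D_t-\widetilde D_t)^2$. Sum over $t$, take expectations, and apply the data processing inequality. ■

## APPENDIX B: Proofs of the Main Results

We prove Theorem 3.1 first and then the results of Sections 2 and 4. All $o(1)$ and $O_P$ terms are uniform over $\mathcal P$ and $\mathcal W$.

**Proof of Theorem 3.1.** Consider one statistic and normalize $\sum c_j^2=1$, so that $V\ge1$. All lags are below $2J_2\le2T^{1/8}$, so $\sum|c_j|\le CT^{1/16}$. Since $h_L\ge T^{-9/40}$, we have $|\xi_t|\le CT^{7/40}$, and Lemma A.2 applies to $\xi_0$ with $\Lambda=CT^{2/5}$. Also $\mathbb E\xi_t=0$.

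By (A.3) and (A.4), $\|\sum_{j\in B_L}c_je_{t,j}\|_{15}\le C$. For $k\ge1$, Hölder's inequality and the bound on the pair densities give

$$|\mathbb E\xi_0\xi_k|\le C\sum_{L,L'}(h_Lh_{L'})^{-1/2+13/15}\le CT^{-11/75}\log^3T .$$

For $k>T^{2/15}$ we have $k>4J_2$, and (A.1) gives $|\mathbb E\xi_0\xi_k|\le CV^{1/2}T^{2/5}k^{-4}$. Using the first bound up to $T^{2/15}$ and the second beyond it, we obtain

$$\sum_{k\ge0}|\mathbb E\xi_0\xi_k|\le CV.\tag{B.1}$$

Let $m=\lceil T^{1/4}\rceil$, and let $\xi_t'$ be $\xi_t$ with every $X_s$ replaced by $X_s^{(m)}$. Then $\|\xi_t-\xi_t'\|_2\le CT^{-3/5}$. With (B.1), this gives $\mathrm{Var}(\sum_{t=1}^k\xi_t')\le CkV$ for $k\le T$. The mixing coefficient of $\{\xi_t'\}$ at lag $3m$ is at most $\alpha(m)\le CT^{-2}$, and $3m|\xi_t'|\le CT^{17/40}$.

Put $S'=\sum_{t=1}^n(\xi'_t-\mathbb E\xi'_t)$. Lemma A.1(a) with $q=3m$ yields a constant $c_1>0$ such that

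$$\mathsf P\big(|S'|>\tfrac14(uTV)^{1/2}\big)\le4e^{-c_1u}+CT^{-5/4},\qquad1\le u\le\log^2T.\tag{B.2}$$

The variable $\Delta=\sum_{t=1}^T|X_t-X_t^{(m)}|$ is the same for all the statistics. It satisfies $\mathbb E\Delta\le C$ and $|nS-S'|\le CT^{2/5}(1+\Delta)$. Put $u^*=c_1^{-1}\log T$ and

$$\Omega=\{\Delta\le T^{1/20}\}\cap\bigcap_i\big\{|S_i'|\le\tfrac14(u^*TV_i)^{1/2}\big\}.$$

By Markov's inequality and (B.2), $\mathsf P(\Omega^c)\le CT^{-1/20}$.

If $u_i\ge1$, then on $\Omega$ the inequality $|S_i|>(u_iV_i/T)^{1/2}$ forces $|S_i'|>\frac14(u_iTV_i)^{1/2}$. This is impossible on $\Omega$ when $u_i\ge u^*$. When $1\le u_i<u^*$, it has probability at most $Ce^{-c_1u_i}$ by (B.2). For $u_i<1$ the assertion is trivial. ■

**Proof of Theorem 2.1.** It suffices to treat each term of (2.1) separately. Fix a smooth $\beta$ supported in $(-1/2,1/2)$ with $\int\beta=0$, $|\beta|,|\beta''|\le1$, and $\beta(0)>0$. Put

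$$\beta_{x,h}(u)=h^2\beta((u-x)/h),\qquad\beta_{x,0}=0,\qquad\delta=1/600 .$$

Then $\int\beta_{x,h}^2\le h^5$ and $|\beta_{x,h}''|\le1$.

*The first term.* Fix an integer $L\le J_1$. Let $M=\lceil16J_1/L\rceil$ and $h=\delta(\log M/T)^{1/5}$. Since $T^{1/5}=J_1^{b+1}$,

$$Mh\le289\,\delta\,(J_1/L)^2J_1^{-b-1}\le\tfrac12L^{-b-1}.\tag{B.3}$$

For $i=1,\dots,M$, take $q=\beta_{(i-1/2)h,\,h}$. Let $\chi_t=1(U_t<Mh)$. Let $\sigma_t=1$ if $U_t'\le\{1+q(U_t)\}/2$, and $\sigma_t=-1$ otherwise. Define

$$D_t=\frac{\sum_{j=1}^L\chi_{t-j}\sigma_{t-j}}{\max\big(1,\sum_{j=1}^L\chi_{t-j}\big)}.\tag{B.4}$$

We have $\mathbb E(\sigma_t\mid U_t)=q(U_t)$ and $\mathbb E(\sigma_t\mid\chi_t)=0$. Hence $D$ is a driver, with $q_j=\pi q$ for $j\le L$ and $q_j=0$ for $j>L$. Here, by Jensen's inequality,

$$\pi=\mathbb E\{1+\mathrm{Bin}(L-1,Mh)\}^{-1}\ge(1+LMh)^{-1}\ge\tfrac12 .$$

Also $\mathbb ED_0^2\le LMh\le L^{-b}$ by (B.3). By Lemma A.6(a), all $M$ processes belong to $\mathcal P$.

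Their functions $G_w$ equal $\kappa\pi W(L)q$ on $[0,1/2]$. The $M$ bumps have disjoint supports and $\log M\ge\lambda_L$. So these functions are separated by at least

$$\tfrac12\kappa\beta(0)h^2W(L)\ge cT^{-2/5}\lambda_L^{2/5}W(L).$$

The sample is a function of $(U_t,\sigma_t)_{1-L\le t\le T}$, and this function does not involve $q$. The divergence from the process with $q=0$ is therefore at most $(T+L)\int q^2\le2\delta^5\log M$. An estimator with error below half the separation identifies $i$, so Lemma A.1(c) gives the bound.

*The second term.* Let $L=\lfloor J_2\rfloor$, $M=\lfloor N^{1/5}/2\rfloor$, and

$$x_i=(i-\tfrac12)N^{-1/5},\qquad h_j=\delta N^{-1/5}(w_j/\|w\|_*)^{1/3}\le N^{-1/5}\quad(j\le L).$$

For $i=1,\dots,M$, define

$$D_t=\sum_{j=1}^L\beta_{x_i,h_j}(U_{t-j}).\tag{B.5}$$

Then $|D_t|\le LN^{-2/5}\le1$, $\mathbb ED_t=0$, and $q_j=\beta_{x_i,h_j}$ for $j\le L$. Moreover,

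$$\mathbb ED_0^2\le\sum_{j\le L}h_j^5=\delta^5/N\le L^{-b},$$

so these processes belong to $\mathcal P$. Their functions $G_w$ are separated by at least

$$\kappa\beta(0)\sum_{j\le L}w_jh_j^2=\kappa\beta(0)\delta^2N^{-2/5}\|w\|_*.$$

By Lemma A.6(b), their divergence from the process with $D=0$ is at most $\delta^5\log T\le\frac14\log M$. Lemma A.1(c) completes the proof. ■

**Proof of Theorem 2.2.** We use (A.5)–(A.7), which fail with probability $o(1)$, and we ignore blocks with $w_L=0$. Put $F_L=\sum_{j\in B_L}w_jg_j$ and $\omega=2W(J_1)/J_1$. Monotonicity and Hölder's inequality give, for $p>0$ and $J\ge1$,

$$\sum_{L\in\mathcal L,\,L\le J}Lw_L^p\le2\sum_{j\le J}w_j^p,\qquad w_j\le\omega\quad(j\ge J_1),\qquad W(J_2)\le N^{1/20}\|w\|_*.\tag{B.6}$$

Note also that $r_T(w)\ge T^{-2/5}W(J_1)$.

*Step 1: the omitted lags and the mean.* Every omitted lag exceeds $J_2$, and there $w_j\le CJ_2^{-3/5}\|w\|_*$. By (A.4), these lags contribute at most $CN^{-2/5}\|w\|_*$. Since $\bar X-\mu=O_P(T^{-1/2})$, (B.6) shows that estimating $\mu$ contributes $O_P(T^{-9/20}\|w\|_*)$. It remains to bound $\sum_{L\in\mathcal L}(\hat F_L-F_L)$.

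*Step 2: the blocks with $L>J_1^{3/2}$.* In this step all sums run over these blocks. By (2.3) and (B.6), the bias terms in (A.6) add up to at most a constant times

$$\sum_LLw_Lh_L^2\le C\Big\{T^{-9/20}W(J_2)+T^{-2/5}\omega\sum_LL\Big(\frac{J_1}L\Big)^{8/7}+N^{-2/5}\|w\|_*\Big\}\le Cr_T(w).$$

Let $I=I(L,x)$ be the cell of width $h_L$ that contains $x$, and let $\mathbf w_L$ be $w$ restricted to $B_L$. Consider

$$\sum_L\mathbf p_I(x)^\top(\mathbb E\Sigma_I)^{-1}\mathbf S_I(\mathbf w_L).\tag{B.7}$$

Up to a constant factor, this has the form (3.1) with $c_j=w_jh_L^{-1/2}$ for $j\in B_L$. By (2.3) and (B.6),

$$\sum_jc_j^2\le\sum_LLw_L^2/h_L\le2N^{1/5}\|w\|_*^2 .$$

Write $\varphi_j=\phi_L(X_0)$ for $j\in B_L$. The variable $\xi_0$ is $\sum_jc_j\varphi_jY_j$ minus its conditional mean given $X_0$. Therefore

$$\mathbb E\xi_0^2\le\sum_{j,l}c_jc_l\,\mathbb E(\varphi_j\varphi_l)\,\mathbb E(Y_jY_l)+\sum_{j,l}c_jc_l\,\mathrm{Cov}(\varphi_j\varphi_l,Y_jY_l).$$

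The first sum is at most $C\sum c_j^2$, because $\|\varphi_j\|_2\le C$ and the autocovariances are summable.

In the second sum, take $j\le l$. Both bandwidths are at least $\underline h_l=T^{-1/5}(J_1/l)^{4/7}$, so $c_jc_l\|\varphi_j\varphi_l\|_2\le C\omega^2\underline h_l^{-3/2}$. By (A.2) and the identity $T^{1/10}=J_1^{a+1/2}$, the second sum is at most

$$C\omega^2\sum_{l>J_1^{3/2}}l^{1-a}\underline h_l^{-3/2}\le C\omega^2T^{1/5}J_1^{55/14-a/2}\le CT^{1/5}W(J_1)^2J_1^{-1/14}.$$

Hence $V/N\le Cr_T(w)^2$. The same bound holds for each coordinate of each single $\mathbf S_I(\mathbf w_L)$.

The function (B.7) is affine on every cell of the smallest width, so it is bounded by its limits at the endpoints of these cells. Altogether $O(T^{9/40}\log T)$ statistics are involved. By Remark 3.1, with probability $1-o(1)$ they are all at most $Cr_T(w)$ in absolute value. By (A.5), replacing $\mathbb E\Sigma_I$ by $\Sigma_I$ in (B.7) then costs at most $CT^{-1/20}r_T(w)\log T$. So these blocks contribute $O_P(r_T(w))$.

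*Step 3: good and bad cells for $L\le J_1^{3/2}$.* Put $\mathbf c=\mathbf w_L/(Lw_L)$ and $Z=\sum_jc_jY_j$. Call a cell $I$ of width $h$ *bad for $L$* if $|\mathbf S_I(\mathbf c)|>h^2$, and *good* otherwise.

On a good cell, (A.7) gives $|F_{L,h}-F_L|\le2C_0Lw_Lh^2$. So the truncation in (2.2) is inactive between two consecutive good cells. Let $\ell\ge T^{-9/40}$. Suppose that, among the cells containing $x$, the one of width $\bar h$ and all those wider than $\ell$ are good. Then (2.2) telescopes down to a width of at most $2\ell$, and the remaining terms are bounded by a geometric series. Hence

$$|\hat F_L(x)-F_L(x)|\le CLw_L\ell^2.\tag{B.8}$$

Write $\eta=hT^{1/5}$ and $y=L/J_1$, so that $hL^{b+1}=\eta y^{b+1}$. Each coordinate of $h^{1/2}\mathbf S_I(\mathbf c)$ has the form (3.1), with

$$V\le s(L,I):=L^{-1}+h^{-1}\mathbb E[1(|X_0-x_I|<h)Z^2]\le C .$$

For fixed $L$ and $h$, rank the cells by decreasing $s(L,I)$. Apply Lemma A.4 to the union of the windows $\{|x-x_I|<h\}$ of the first $k$ cells. This union has measure at most $2kh$, and no point lies in more than two windows. So the cell of rank $k$ satisfies

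$$s(L,I)\le CL^{-1}+C(k\eta y^{b+1})^{-1/2}.$$

Now apply Theorem 3.1 with $u=\eta^5/V$. It gives one event $\Omega$ of probability $1-o(1)$ such that, for every $L$ and $I$,

$$\mathsf P(\Omega,\ I\text{ bad for }L)\le C\min\Big\{e^{-c\eta^5},\ e^{-c\eta^5L}+e^{-c\eta^5(k\eta y^{b+1})^{1/2}}\Big\}.\tag{B.9}$$

There are fewer than $T$ pairs $(L,I)$. Cells of width $\bar h$ have $\eta\ge\frac12\log T$, so with probability $1-o(1)$ they are all good.

Fix $z\ge1$. Below, $\epsilon(z)$ denotes a quantity that does not depend on $T$, $w$, or $\mathsf P$ and that tends to zero as $z\to\infty$.

*Step 4: the blocks with $J_1<L\le J_1^{3/2}$.* Consider the cells with $\zeta:=\eta y^{4/7}\ge z$. Since $1<y\le J_1^{1/2}$ and $b\ge8$,

$$\eta^5L=\zeta^5J_1y^{-13/7}\ge J_1^{1/14},\qquad\eta^5(k\eta y^{b+1})^{1/2}\ge\zeta^5yk^{1/2}.$$

Sum (B.9) over $k\ge1$ and over the geometric sequences of values of $\zeta$ and $y$. This shows that all these cells are good with probability at least $1-\epsilon(z)-o(1)$.

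In that case (B.8) applies with $\ell=zT^{-1/5}y^{-4/7}$. This exceeds $T^{-9/40}$ because $J_1\le T^{1/45}$. These blocks then contribute at most

$$Cz^2T^{-2/5}\omega\sum_LLy^{-8/7}\le Cz^2r_T(w).$$

*Step 5: the blocks with $L\le J_1$.* Only cells with $\eta\ge1$ are used here; call the narrowest of them *basic*. Let $\eta_L(x)$ be the largest $\eta$ among such cells that contain $x$ and are bad for $L$, with $\eta_L(x)=1$ if there is none. This function is constant on basic cells. By (B.8), these blocks contribute at most

$$CT^{-2/5}\sum_{L\le J_1}Lw_L\eta_L(x)^2.\tag{B.10}$$

Call a cell *exceptional for $L$* if $k\eta\le y^{-2(b+1)}$, where $k$ is its rank, and let $\Gamma_L$ be the union of these cells. At each width they have total length at most $T^{-1/5}y^{-2(b+1)}$, and at most $C\lambda_L$ widths occur. So $\Gamma_L$ is a union of at most $e^{C\lambda_L}$ basic cells. Since $k\eta\le T^{1/5}=J_1^{b+1}$, every cell is exceptional when $L\le J_1^{1/2}$. In particular $\Gamma_1=[0,1]$.

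A nonexceptional cell has $L>J_1^{1/2}$ and $k\eta y^{b+1}\ge(k\eta)^{1/2}$. A given pair $(k,\eta)$ is nonexceptional for at most $1+\log_2(k\eta)$ values of $L$. By (B.9), the probability that some nonexceptional cell with $\eta\ge z$ is bad is at most

$$C\sum_{\eta\ge z}\sum_{k\ge1}\{1+\log_2(k\eta)\}e^{-c\eta^5k^{1/4}}+o(1)\le\epsilon(z)+o(1).$$

Outside this event,

$$\eta_L(x)\le z\quad\text{whenever }x\notin\Gamma_L.\tag{B.11}$$

To handle the exceptional sets, note that the first bound in (B.9) gives $\mathbb E[1_\Omega\exp\{c\,\eta_L(x)^5\}]\le C$, with a smaller $c$. The map $v\mapsto\exp(cv^{5/2})$ is convex. For fixed $x$ and fixed $L'\in\mathcal L$ with $L'\le J_1$, Jensen's and Markov's inequalities therefore show that

$$\sum_{L\le L'}Lw_L\eta_L(x)^2\le z^2\lambda_{L'}^{2/5}\sum_{L\le L'}Lw_L\tag{B.12}$$

fails on $\Omega$ with probability at most $Ce^{-cz^5\lambda_{L'}}$.

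Sum this over the basic cells in $\Gamma_{L'}$ and then over $L'$. The numbers $\lambda_{L'}\ge1$ are spaced $\log2$ apart, so the total $C\sum_{L'}e^{(C-cz^5)\lambda_{L'}}$ is at most $\epsilon(z)$ for large $z$. Thus, with probability at least $1-\epsilon(z)-o(1)$, (B.11) holds and (B.12) holds for all $L'$ and all $x\in\Gamma_{L'}$.

Given $x$, choose the largest $L'$ with $x\in\Gamma_{L'}$. Use (B.12) for $L\le L'$ and (B.11) for $L>L'$. By (B.6), the quantity (B.10) is at most

$$Cz^2T^{-2/5}\{\lambda_{L'}^{2/5}W(L')+W(J_1)\}\le Cz^2r_T(w).$$

Steps 1–5 prove the theorem. ■

**Proof of Theorem 4.1.** (a) For $j\le J_2$, apply (A.7) with $\mathbf c$ the $j$th unit vector. The coordinates of $h^{1/2}\mathbf S_I(\mathbf c)$ have the form (3.1) with $V\le C$, and there are $O(T^{1/8+1/5})$ of them. Remark 3.1 bounds all the errors by $C\{h^2+(Nh)^{-1/2}\}\le CN^{-2/5}$, with probability $1-o(1)$. For $j>J_2$, use (A.4) and $\bar X-\mu=O_P(T^{-1/2})$.

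(b) If $\sum|w_j|<\infty$, part (a) shows that $\sum_jw_j(\tilde g_j-\bar X)$ attains the rate.

For the converse, fix $L$. Use the driver (B.4) with $M=\lceil T^{1/10}\rceil$ and $h=\delta(\log M/T)^{1/5}$, and multiply the $j$th term of its numerator by $\mathrm{sign}(w_j)$. Then $q_j=\mathrm{sign}(w_j)\pi q$ for $j\le L$. Since $Mh\to0$, for large $T$ we have $LMh\le\frac12\min\{L^{-b},\bar v(L)\}$. By Lemma A.6(a), the processes lie in the stated subclass.

The argument following (B.4) now gives the lower bound $cN^{-2/5}\sum_{j\le L}|w_j|$ for large $T$, with $c$ independent of $L$. As $L$ is arbitrary, the rate $N^{-2/5}$ is unattainable when $\sum|w_j|=\infty$. ■

**Proof of Theorem 4.2.** By Theorem 4.1(a), the lags $j\le J_3$ contribute $O_P(N^{-2/5}W(J_3))$. For $j>J_3$ we have $w_j\le2W(J_3)/J_3$. By (A.4), these lags contribute at most

$$CW(J_3)J_3^{-2(b+1)/5}=CN^{-2/5}W(J_3).$$

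For the lower bound, take $M$ and $x_i$ as in (B.5), and let $L=\lfloor J_3\rfloor$ and $h=\delta N^{-1/5}$. For $\mathbf i\in\{1,\dots,M\}^L$, use the driver

$$D_t=\sum_{j=1}^L\beta_{x_{i_j},h}(U_{t-j}).$$

It has $|D_t|\le1$ and $\mathbb ED_0^2\le L/N\le L^{-b}$, so the process belongs to $\mathcal P$. Evaluation at $(x_{i_1},\dots,x_{i_L},0,\dots)$ shows that the functions $G_w^+$ for $\mathbf i$ and $\mathbf i'$ differ by at least

$$\kappa\beta(0)h^2\,d(\mathbf i,\mathbf i'),\qquad d(\mathbf i,\mathbf i')=\sum_{j\le L}w_j1(i_j\ne i_j').$$

Draw $\mathbf i$ uniformly, and let $\hat{\mathbf i}$ index the member of the family closest to $\widetilde G$. Then $\|\widetilde G-G_w^+\|_\infty\ge\frac12\kappa\beta(0)h^2d(\mathbf i,\hat{\mathbf i})$.

Fix $j$ and condition on the other coordinates of $\mathbf i$. By Lemma A.6(b), the divergence from the process whose $j$th bump is deleted is at most $Th^5\le\frac14\log M$. Lemma A.1(c) gives $\mathsf P(\hat i_j\ne i_j)\ge1/2$.

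Thus $d(\mathbf i,\hat{\mathbf i})$ lies in $[0,W(J_3)]$ and has mean at least $W(J_3)/2$. It is therefore at least $W(J_3)/4$ with probability at least $1/3$, which proves the lower bound. ■
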